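# A One-Lemma Convergence Proof for Differentially Private Distributed Nonconvex Stochastic Optimization with Quantized Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main convergence theorem of Chen, Wang and Zhang for their private, quantized, distributed stochastic gradient algorithm. The descent inequality is applied once, to one function of the whole network state, and no recursion for the consensus error is needed. Under the Polyak–Łojasiewicz condition, this proves their theorem with the same assumptions and a strictly faster rate. Without that condition, their statement about the final iterate is false as printed. We give a two-node counterexample and derive two corrected forms from the same lemma. A brief privacy argument then recovers convergence together with finite cumulative privacy budgets.

## I. Introduction

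In distributed stochastic optimization, the nodes of a network minimize an average of local costs by exchanging messages. Two practical constraints affect these messages. Limited bandwidth calls for quantization, and privacy calls for added noise. Both errors can be damped by giving the mixing step its own small step-size.

For quantized messages and nonconvex costs, time-averaged gradient bounds are proved in [2] with step-sizes tuned to the horizon, and in [3] with diminishing step-sizes. Nonsmooth costs are treated in [4] through differential inclusions. Privacy and compression are combined in [5], where a different, primal–dual algorithm is analyzed with a five-part Lyapunov function.

Chen, Wang and Zhang [1] handle both constraints without bounded gradients, and allow the privacy noise to grow. Their main convergence theorem, [1, Th. 3], gives mean square convergence with a rate under the Polyak–Łojasiewicz (PL) condition. Their oracle complexity and their privacy–utility corollary rest on it. A companion statement, [1, Th. 2], concerns general nonconvex costs.

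As is customary (see, e.g., [6]), the analysis in [1] derives one recursion for the consensus error and another for the network average, and then couples them. It takes several dozen numbered estimates, and we know of no other proof of these theorems.

One known shortcut is to view the algorithm as gradient descent on a penalized cost [7], [8]. For a gradient step-size $\alpha$ and a mixing step-size $\beta$, that cost has curvature of order $\beta/\alpha$. The noise then contributes order $\beta^3/\alpha$ per step to the descent inequality, and this need not be $o(\alpha)$ under the assumptions of [1]. This leads to the question: can a single function, independent of the step-sizes, carry the whole proof? We show that it can. The contributions are as follows.

- One lemma yields [1, Th. 3] in full, with a better exponent (Theorem 3). Appendices A–C contain the entire argument.
- The statement [1, Th. 2] cannot be proved as printed, because it is false (Proposition 1). Under its assumptions, we prove a time-averaged version for the same algorithm. We also prove the printed conclusion when the step-sizes are indexed by the iteration (Theorem 2).
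- Convergence with finite cumulative privacy budgets is recovered without using any result of [1] (Corollary 1).

The ingredients are known. The sum of the optimality gap and the consensus error already appears in [1], where it arises by adding the two recursions. Differentiating such a composite function and absorbing the cross term in a square is standard in singular perturbation theory [9]. Descent along a direction that is only correlated with the gradient goes back to [10], and our summation is of Robbins–Siegmund type [11]. Bounding gradients by function values is used in [12] and [1], and the PL contraction is as in [13]. Our contribution is to arrange these ideas so that the coupled estimates disappear.

Section II states the problem, Section III the results, and Section IV the counterexample. Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $t_+=\max\{t,0\}$. As in [1], $a_T=O(b_T)$ with constant $A$ means $\limsup_{T\to\infty}|a_T/b_T|\le A$. We write $a\lesssim b$ if $a\le cb$ with $c$ independent of the iteration $k$, the horizon $T$, the quantization level $\Delta$ and the current state. $\mathbb E_k$ is the expectation given everything before iteration $k$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For $x=(x_1,\dots,x_n)\in\mathbb R^{nr}$, let $\bar x=\frac1n\sum_ix_i$, and let $Px=(\bar x,\dots,\bar x)$. Thus $P$ is an orthogonal projection.

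## II. Preliminaries and problem formulation

### A. Graph theory

The nodes $1,\dots,n$ communicate over a connected undirected graph. The weight matrix $\mathcal A=(a_{ij})$ is positive on edges and zero elsewhere.

**Assumption 1.** $\mathcal A$ is doubly stochastic.

Put $\mathcal L=(I_n-\mathcal A)\otimes I_r$. Then $\|\mathcal A\|\le1$, $\|\mathcal L\|\le2$ and $\mathcal LP=P\mathcal L=0$. Moreover, for some $\rho>0$,

$$\langle x,\mathcal Lx\rangle=\frac12\sum_{i,j}a_{ij}\|x_i-x_j\|^2\ge\rho\|x-Px\|^2, \tag{1}$$

because, by connectivity, this quadratic form vanishes exactly when $x=Px$.

### B. Distributed stochastic optimization

Node $i$ holds the data samples $\xi_{i,1},\dots,\xi_{i,D}$. The goal is to minimize, over $\mathbb R^r$,

$$F=\frac1n\sum_{i=1}^nf_i,\qquad f_i=\frac1D\sum_{l=1}^D\ell_i(\cdot,\xi_{i,l}). \tag{2}$$

**Assumption 2.**

(i) Every $\ell_i(\cdot,\xi)$ is $L_1$-smooth.

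(ii) Every $f_i$ has a finite minimum $f_i^*$.

(iii) For a uniformly drawn sample $\zeta$ of Node $i$, $\mathbb E\|\nabla\ell_i(x,\zeta)-\nabla f_i(x)\|^2\le\sigma_\ell^2$ for all $x$.

The additional smoothness in the data assumed in [1] is not needed. Set $L=\max\{L_1,1\}$, $F^*=\inf F$, and $f(x)=\sum_if_i(x_i)$ for $x\in\mathbb R^{nr}$. Both $F$ and $f$ are $L$-smooth.

Every $L$-smooth function $H$ satisfies

$$H(x+p)\le H(x)+\langle\nabla H(x),p\rangle+\tfrac L2\|p\|^2,\qquad \|\nabla H(x)\|^2\le2L\,(H(x)-\inf H). \tag{3}$$

The first inequality follows by integrating $\nabla H$ along a segment. The second is the case $p=-\nabla H(x)/L$ of the first.

### C. Quantized communication

The quantizer $Q$ acts on each coordinate with fresh randomness.

**Assumption 3.** For some $\Delta>0$ and every input $t\in\mathbb R$, $\mathbb EQ(t)=t$ and $\mathbb E|Q(t)-t|^2\le\Delta^2$.

Unbiased random rounding to $\Delta\mathbb Z$, the quantizer used in [1], is an example.

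### D. Differential privacy

**Definition 1.** Two datasets are *adjacent* if their gradients $\nabla\ell_i(\cdot,\xi_{i,l})$ agree except at one index $(i,l)$, where they differ everywhere by at most $C$ in norm.

**Definition 2.** A mechanism is *$(\epsilon,\delta)$-differentially private* if its output laws $\Pi,\Pi'$ on adjacent datasets satisfy $\Pi(B)\le e^\epsilon\Pi'(B)+\delta$ for all Borel sets $B$.

## III. Main result

### A. The algorithm

**Algorithm 1** ([1]). Fix initial states $x_{i,0}$ and a horizon $T$. With $N=T+1$, $a_1,a_3>0$ and $0<a_2<1$, set

$$\alpha_T=a_1N^{-u},\qquad\beta_T=a_2N^{-v},\qquad\gamma_T=\lfloor a_3T^s\rfloor+1,\qquad\sigma_k=(k+1)^w.$$

For $k=0,\dots,T$, each Node $i$ performs three steps.

1. It broadcasts $z_{i,k}=Q(x_{i,k}+d_{i,k})$, with independent Gaussian noise $d_{i,k}\sim\mathcal N(0,\sigma_k^2I_r)$.
2. It draws $\gamma_T$ of its samples uniformly without replacement, and averages their gradients at $x_{i,k}$ to get $\nabla\ell_{i,k}$.
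3. It updates
$$x_{i,k+1}=(1-\beta_T)x_{i,k}+\beta_T\sum_ja_{ij}z_{j,k}-\alpha_T\nabla\ell_{i,k}. \tag{4}$$

We often drop the subscript $T$. In stacked form, (4) reads

$$x_{k+1}=x_k-\alpha\nabla f(x_k)-\beta\mathcal Lx_k+\omega_k, \tag{5}$$

where $\omega_k=\beta(\mathcal A\otimes I_r)(z_k-x_k)-\alpha(\nabla\ell_k-\nabla f(x_k))$. The quantization error is centered given $x_k$ and $d_k$. Each drawn sample is marginally uniform, so by convexity $\nabla\ell_{i,k}$ has variance at most $\sigma_\ell^2$. Hence

$$\mathbb E_k\omega_k=0,\qquad\mathbb E_k\|\omega_k\|^2\le2nr\beta^2(\Delta^2+\sigma_k^2)+2n\alpha^2\sigma_\ell^2. \tag{6}$$

*Remark 1.* Step 2 requires $\gamma_T\le D$. If $s>0$, the dataset must therefore grow with $T$, here as in [1]. Our constants depend on the data only through $L_1$, $\sigma_\ell$, the PL constant below, and an upper bound on $\sum_i(f_i(\bar x_0)-f_i^*)$. The results thus apply to growing datasets for which these are uniform.

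### B. Privacy analysis

This subsection is used only for Corollary 1. The mechanism outputs all messages $z_0,\dots,z_N$, where $z_N$ is a final release formed as in Step 1. We account for privacy by a divergence, as is standard [14].

**Theorem 1.** If Assumption 2(i) holds and $2L\alpha_T\le\beta_T\le1$, then Algorithm 1 is $(0,\delta_T)$-differentially private, with

$$\delta_T=\frac{C\alpha_T}{\beta_T\gamma_T}\Big(\sum_{k=1}^N\sigma_k^{-2}\Big)^{1/2}. \tag{7}$$

**Proof.** Reveal also the sample indices and the vectors $x_k+d_k$. Given the indices and the earlier messages, the states $x_k,x_k'$ under two adjacent datasets are deterministic. The altered sample occurs at most once in a batch, so (4) gives

$$\|x_{k+1}-x_{k+1}'\|\le(1-\beta+\alpha L)\|x_k-x_k'\|+\alpha C/\gamma.$$

Since $x_0=x_0'$, induction gives $\|x_k-x_k'\|\le2\alpha C/(\beta\gamma)$.

By the chain rule, the relative entropy $\mathrm{KL}$ of the two joint laws is the sum of the expected conditional relative entropies [15]. The indices contribute nothing, and neither does $z_k$ given $x_k+d_k$. The Gaussian vector $x_k+d_k$ contributes $\|x_k-x_k'\|^2/(2\sigma_k^2)$. Thus $\mathrm{KL}\le2\delta_T^2$. Pinsker's inequality, $|\Pi(B)-\Pi'(B)|\le\sqrt{\mathrm{KL}/2}$ [15], completes the proof. ∎

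*Remark 2.* We do not claim the finite-horizon formula of [1, Th. 1]. The term $\alpha L$ above is absent from the sensitivity estimate in [1], where both gradients are evaluated at the same state.

### C. Convergence analysis

The conditions on the exponents are those of [1].

**Assumption 4.** $2u-v>1$ and $\frac12+w_+<v<u<1$.

They ensure that

$$\theta:=\min\{2v-2w_+-1,\ 2u-v-1\}>0.$$

#### 1) Mean square convergence

**Theorem 2.** Let Assumptions 1–4 hold, and let $i$ be any node.

(i) For every $T\ge0$, Algorithm 1 satisfies

$$\frac1{T+1}\sum_{k=0}^T\mathbb E\|\nabla F(x_{i,k})\|^2\lesssim\frac{1+\Delta^2}{(T+1)^{1-u}}. \tag{8}$$

(ii) Suppose instead that the algorithm runs indefinitely, using $\alpha_k,\beta_k$ and any admissible sample-size at iteration $k$. Then

$$\liminf_{T\to\infty}\mathbb E\|\nabla F(x_{i,T+1})\|^2=0.$$

**Proof.** See Appendix B. ∎

*Remark 3.* In [1, Th. 2], the conclusion of (ii) is asserted for Algorithm 1 itself. There, different values of $T$ give different runs. Step 6 of the proof in [1] treats the final iterates of different runs as the successive iterates of one run. Section IV shows that this gap cannot be filled.

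#### 2) Convergence rate analysis

**Assumption 5** (PL). For some $\mu>0$, $2\mu(F(x)-F^*)\le\|\nabla F(x)\|^2$ for all $x\in\mathbb R^r$.

**Theorem 3.** Let Assumptions 1–5 hold. For every node $i$ and every $T\ge0$, Algorithm 1 satisfies

$$2\mu\,\mathbb E\big(F(x_{i,T+1})-F^*\big)\le\mathbb E\|\nabla F(x_{i,T+1})\|^2\lesssim\frac{1+\Delta^2}{(T+1)^{\theta+1-u}}. \tag{9}$$

In particular, $\mathbb E\|\nabla F(x_{i,T+1})\|^2\to0$, and for every $\psi\in[1,2]$,

$$\mathbb E\|\nabla F(x_{i,T+1})\|^\psi=O\Big(\frac{\Delta^2}{(T+1)^{\psi\theta/2}}\Big),\qquad\mathbb E\big(F(x_{i,T+1})-F^*\big)=O\Big(\frac{\Delta^2}{(T+1)^\theta}\Big), \tag{10}$$

with constants independent of $\Delta$.

**Proof.** See Appendix C. ∎

*Remark 4.* The limit and (10) are exactly [1, Th. 3]. Estimate (9) improves the exponent by $1-u$. For the values $u=0.9$, $v=0.7$, $w=0.1$ used in the experiments of [1], it rises from $0.1$ to $0.2$.

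### D. Trade-off between privacy and utility

**Corollary 1.** Let Assumptions 1–5 hold, and let $u+s-v>\frac12-w$. Then $\mathbb E\|\nabla F(x_{i,T+1})\|^2\to0$. Moreover, for any fixed $\epsilon,\delta>0$, the whole run is $(\epsilon,\delta)$-differentially private for all large $T$.

**Proof.** Convergence is Theorem 3. Since $u>v>0$, Theorem 1 applies for large $T$. Since $w<\frac12$, (7) gives $\delta_T=O(N^{v-u-s+1/2-w})\to0$. ∎

*Remark 5.* The condition $u+s-v>\max\{1-w,0\}$ of [1, Cor. 2] implies the one above.

## IV. A counterexample

In this example, the initial disagreement pushes the network average slightly off a flat critical point. The escape then takes almost exactly the whole horizon, for every large horizon. It is known that a prescribed iterate can be far from stationary when the cost is chosen after the horizon [16]. Here one cost must serve for all horizons.

Take $n=2$, $r=D=1$, all $a_{ij}=\frac12$, $x_{1,0}=1$, $x_{2,0}=-1$, and any quantizer satisfying Assumption 3. Let

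$$\phi(t)=\min\{t_+^{3/2},\,1,\,(5-t)_+\},\qquad\ell_i(x,\xi)=F(x)=\int_x^\infty\phi(t)\,dt,$$

$$u=0.95,\quad v=0.85,\quad w=s=0,\quad a_1=1,\quad a_2=\tfrac1{12},\quad a_3=\tfrac12.$$

The function $\phi=-F'$ is $\frac32$-Lipschitz with values in $[0,1]$, and $\min F=0$. Assumptions 1–4 hold.

**Proposition 1.** In this example, $\lim_{T\to\infty}\mathbb E|F'(x_{i,T+1})|^2=1$ for $i=1,2$.

**Proof.** Let $N$ be large, and put $\lambda=\alpha/\beta=12N^{-0.1}$. Then

$$\alpha\le\beta\le\lambda,\qquad\alpha N=N^{0.05}=2(\lambda/3)^{-1/2},\qquad\alpha N\lambda\ln^2N\to0. \tag{11}$$

Both coordinates of $\omega_k$ are equal. Let $S_k$ be the sum of this common noise over the iterations before $k$. It is a martingale, so Doob's inequality and (6) give

$$\mathbb P\Big(\max_{k\le N}|S_k|>\lambda^2\Big)\le\lambda^{-4}\,\mathbb ES_N^2=O(\lambda^{-4}N\beta^2)=O(N^{-0.3}).$$

We work on the complementary event. All error terms below are uniform on this event and in $k$.

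Write $x_{1,k}=m_k+S_k+q_k$ and $x_{2,k}=m_k+S_k-q_k$. Then $m_0=0$, $q_0=1$, and

$$m_{k+1}=m_k+\tfrac\alpha2\big(\phi(x_{1,k})+\phi(x_{2,k})\big),\qquad q_{k+1}=(1-\beta+O(\alpha))\,q_k. \tag{12}$$

Hence $0\le m_{k+1}-m_k\le\alpha$ and $0<q_k\le e^{-\beta k/2}$. Let $K=\lceil4\beta^{-1}\ln(1/\lambda)\rceil$. Then $K<N$, $\alpha K=O(\lambda\ln N)$, and $q_k\le\lambda^2$ for $k\ge K$.

**Step 1: the initial push.** By (12),

$$q_k^{3/2}-q_{k+1}^{3/2}=\tfrac32\beta(1+O(\lambda))\,q_k^{3/2}.$$

Summing gives $\sum_{k<K}q_k^{3/2}=\frac2{3\beta}(1+O(\lambda))$. For $k<K$ we have $|m_k+S_k|=O(\lambda\ln N)$, so

$$\phi(x_{1,k})+\phi(x_{2,k})=q_k^{3/2}+O(\lambda\ln N).$$

Therefore $m_K=\frac\lambda3(1+O(\lambda\ln^2N))$, and by (11),

$$2m_K^{-1/2}=\alpha N+o(1). \tag{13}$$

**Step 2: the escape.** Let $J$ be the first $k\in[K,N]$ with $m_k\ge1$, and let $J=N$ if there is none. For $K\le k<J$ we have $\lambda/4\le m_k<1$ and $|x_{i,k}-m_k|\le2\lambda^2$. Thus $m_{k+1}=m_k+\alpha m_k^{3/2}(1+O(\lambda))$, which gives

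$$2m_{k+1}^{-1/2}=2m_k^{-1/2}-\alpha(1+O(\lambda)).$$

Summing, and using (11) and (13), we obtain

$$2m_J^{-1/2}=\alpha(N-J)+o(1).$$

Since $m_J\le1+\alpha$, this forces $J<N$. Hence $m_J\ge1$ and $\alpha(N-J)=2+o(1)$. It follows that $1\le m_N\le3+o(1)$.

Finally, $\phi=1$ on $[1,4]$, so $\phi(x_{i,N})=1-O(\lambda^2)$. This holds with probability tending to one, and $0\le\phi\le1$ always. ∎

## V. Conclusion

One descent inequality for the whole network proves the PL convergence theorem of [1] and improves its rate. For general nonconvex costs, the same inequality gives time-averaged convergence of Algorithm 1. The corresponding claim for its final iterate fails.

## Appendix A. A useful lemma

For $x\in\mathbb R^{nr}$, put $y=x-Px$ and $g=P\nabla f(Px)=(\nabla F(\bar x),\dots,\nabla F(\bar x))$. Define

$$V(x)=n\big(F(\bar x)-F^*\big)+\tfrac12\|y\|^2\ge0,\qquad\text{so that}\quad\nabla V(x)=g+y,\quad g\perp y. \tag{14}$$

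The two summands of $V$ are $L$-smooth functions of the orthogonal components $Px$ and $y$. Hence $V$ is $L$-smooth. Since $\|\nabla F(x_i)\|\le\|g\|+L\|y\|$, (3) gives

$$\|\nabla F(x_i)\|^2\le2L^2\|\nabla V(x)\|^2\le4L^3V(x). \tag{15}$$

**Lemma A.1.** Let Assumptions 1–3 hold. There is a constant $c$, independent of $k$, $\Delta$ and the step-sizes, such that a step (5) with any $\alpha>0$ and $0<\beta\le1$ satisfies

$$\mathbb E_kV(x_{k+1})\le V(x_k)-\alpha\|\nabla V(x_k)\|^2+\tau_k\big(1+\Delta^2+V(x_k)\big), \tag{16}$$

where $\tau_k=c\,\big(\alpha^2/\beta+\beta^2(1+\sigma_k^2)\big)$.

**Proof.** Write $x=x_k$ and $R=\|\nabla f(x)\|+L\|g\|+\|y\|$. By smoothness, $R\le(L+1)(\|\nabla f(Px)\|+\|y\|)$. Applying (3) to $f$ gives

$$\|\nabla f(Px)\|^2\le2L\Big(V(x)+nF^*-\sum_if_i^*\Big).$$

Also $\|y\|^2\le2V(x)$. Hence $R^2\lesssim1+V(x)$.

By (5), $x_{k+1}=x-h+\omega_k$, where $h=\alpha\nabla f(x)+\beta\mathcal Ly$ has norm at most $(\alpha+2\beta)R$. Since $\langle g,\mathcal Ly\rangle=0$ and $\|g\|^2=\langle g,\nabla f(Px)\rangle$,

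$$\begin{aligned}\langle\nabla V(x),h\rangle-\alpha\|\nabla V(x)\|^2&=\alpha\langle g,\nabla f(x)-\nabla f(Px)\rangle+\alpha\langle y,\nabla f(x)-y\rangle+\beta\langle y,\mathcal Ly\rangle\\&\ge-\alpha R\|y\|+\rho\beta\|y\|^2\\&\ge-\frac{\alpha^2R^2}{4\rho\beta}.\end{aligned}$$

The first inequality uses the Cauchy–Schwarz inequality, smoothness and (1). The second completes the square. Now apply (3) to $V$, and use $\mathbb E_k\omega_k=0$:

$$\mathbb E_kV(x_{k+1})\le V(x)-\alpha\|\nabla V(x)\|^2+\frac{\alpha^2R^2}{4\rho\beta}+\frac L2\Big((\alpha+2\beta)^2R^2+\mathbb E_k\|\omega_k\|^2\Big).$$

Inserting $R^2\lesssim1+V(x)$, (6) and $\alpha^2\le\alpha^2/\beta$ gives (16). ∎

## Appendix B. Proof of Theorem 2

Put $b_k=1+\Delta^2+\mathbb EV(x_k)$. Taking expectations in (16) gives

$$b_{k+1}+\alpha\,\mathbb E\|\nabla V(x_k)\|^2\le(1+\tau_k)\,b_k.$$

For $k\le T$ we have $\sigma_k^2\le N^{2w_+}$, and so $\tau_k\lesssim N^{-1-\theta}$. By induction, for all $m\le N$,

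$$b_m+\sum_{k<m}\alpha\,\mathbb E\|\nabla V(x_k)\|^2\le b_0\exp\Big(\sum_{k<m}\tau_k\Big)\lesssim1+\Delta^2. \tag{17}$$

For (i), take $m=N$, divide by $\alpha N=a_1N^{1-u}$, and use (15).

For (ii), $\tau_k\lesssim(k+1)^{-1-\theta}$ is summable. Hence (17) holds for all $m$, with $\alpha_k$ in place of $\alpha$. By (15), $\sum_k\alpha_k\mathbb E\|\nabla F(x_{i,k})\|^2<\infty$. Since $\sum_k\alpha_k=\infty$, the lower limit is zero. ∎

## Appendix C. Proof of Theorem 3

Let $\nu=\min\{2\mu,2,1/a_1\}$, so that $0<\nu\alpha\le1$. By (14) and Assumption 5,

$$\|\nabla V(x)\|^2=n\|\nabla F(\bar x)\|^2+\|y\|^2\ge\nu V(x).$$

Thus (16) gives $\mathbb EV(x_{k+1})\le(1-\nu\alpha)\,\mathbb EV(x_k)+\tau_kb_k$. Summing the geometric series and using (17),

$$\mathbb EV(x_N)\le e^{-\nu a_1N^{1-u}}V(x_0)+\frac{\max_{k<N}\tau_kb_k}{\nu\alpha}\lesssim\frac{1+\Delta^2}{N^{\theta+1-u}}.$$

Here the exponential decays faster than every power of $N$, because $u<1$. Together with (15) and Assumption 5, this proves (9).

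By Jensen's inequality, $\mathbb E\|\nabla F(x_{i,N})\|^\psi\le(\mathbb E\|\nabla F(x_{i,N})\|^2)^{\psi/2}$. Since $1-u>0$, (9) shows that in each estimate of (10), the left side divided by the stated rate tends to zero for every $\Delta>0$. Hence (10) holds with constant $1$, whatever the value of $\Delta$. ∎
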